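# The One-sided Secrecy Capacity Region of Gaussian Two-way Wiretap Channels with a Common Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users exchange messages over a vector Gaussian channel whose output is received by both of them and by an eavesdropper. Both users may adapt their inputs to past outputs. They have no initial key and no public discussion channel, and only the message of user 1 is confidential. We determine the secrecy capacity region for arbitrary channel matrices and average power constraints. It is a log-determinant region over dependent Gaussian inputs, and it is the same under weak secrecy and under exactly zero leakage over all transmission blocks. The code applies linear feedback to a superposition of codewords, one layer of which is decoded after each round. We also obtain the joint and individual secrecy capacity regions, the secrecy capacity when user 2 has additional private receive antennas, and the secrecy capacity for any number of users on a scalar common-output channel with equal powers. On the scalar two-way channel, feedback strictly increases the secrecy capacity at every pair of positive powers.

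**Index Terms:** two-way wiretap channel, one-sided secrecy, feedback, secrecy capacity region, dependence balance.

## I. Introduction

### A. Feedback in the wiretap channel

Wyner [1] and Csiszár and Körner [2] found the secrecy capacity of the one-way wiretap channel. It is zero when the eavesdropper receives the same signal as the legitimate receiver.

A return path creates new possibilities. Maurer [3] showed that public discussion can produce a key even against an eavesdropper with the better channel. Ahlswede and Cai [4] extracted a key from fed-back outputs and used it in the next block. Lai, El Gamal and Poor [5] let the receiver transmit into the channel, which masks the sender's signal from everyone else.

### B. Two-way wiretap channel

In Shannon's two-way channel [6], every terminal both sends and receives. Han [7] proved that, without secrecy, adaptation does not enlarge the capacity region of the Gaussian two-way channel. Tekin and Yener [8] added an eavesdropper and gave achievable regions based on cooperative jamming. Key exchange was added in [9]–[11].

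Qi, Chen, Vinck and Tang [12] studied *one-sided secrecy*, in which only user 1's messages are protected and leakage is measured over all blocks. Their examples have a common output, $Y_1=Y_2=Z$, so a user's only advantage over the eavesdropper is knowledge of its own input. Their bounds meet for the XOR channel. Individual secrecy was studied in [13]. Hayashi and Chen [14] recently separated adaptive from non-adaptive coding for a family of binary channels, and left broader capacity characterizations for adaptive codes open.

The inner bounds in these works use inputs that are independent given a time-sharing variable. Outer bounds must allow dependent inputs. Building on the dependence balance argument of Hekstra and Willems [15], Gohari and Kramer [16] bound secret rates by the dependence that a channel use produces minus the dependence that it consumes. The question is whether a code can sustain the dependent inputs that this bound calls for, using nothing but the channel itself.

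### C. Contributions and organization

We show that it can, for every Gaussian two-way channel with a common output and along the whole boundary of the one-sided region (Theorem 3). For $Z=X_1+X_2+N$ with unit noise variance and powers $P_1,P_2$, the capacity region is the convex hull, over $\rho\in[0,1]$, of the nonnegative pairs with

$$
R_1\le\frac12\log\frac{(1+P_1(1-\rho^2))(1+P_2(1-\rho^2))}{1+P_1+P_2-2\rho\sqrt{P_1P_2}},\qquad
R_2\le\frac12\log\big(1+P_2(1-\rho^2)\big).\tag{1}
$$

The inputs have correlation $-\rho$. Cooperative jamming is the case $\rho=0$, which never maximizes $R_1$.

We also find the largest confidential rate when user 2 observes more than the eavesdropper, and when any number of users with equal powers share a scalar channel. All these rates are attained with zero leakage.

The main contribution is the achievability proof. Transmitting scaled estimation errors is due to Schalkwijk and Kailath [17] and Ozarow [18], and Lapidoth and Wigger [19] combined it with random codebooks. Ozarow's recursion holds the correlation steady only where produced and consumed dependence are equal, and there the bound on $R_1$ in (1) is zero. We remove the surplus dependence after each round by decoding a layer of the message, so its removal costs no rate. This step draws on decoding at the other transmitter [20] and on rate splitting [21]. The converse follows known methods: dependence balance [15], [16] and the doubling argument of Geng and Nair [22], as used by Sula, Gastpar and Kramer [23].

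All results assume that every user receives the eavesdropper's signal and may adapt to it. We do not settle the model with three independent receiver noises.

Section II gives the model, Section III the results, and Section IV the scalar examples. The longer proofs are in the appendices.

## II. System Model

All vectors are real and logarithms are natural. One use of the two-way channel is

$$
Z=H_1X_1+H_2X_2+N,\qquad Y_1=Z,\qquad Y_2=(Z,\;GX_1+N').\tag{2}
$$

User $j$ sends $X_j$ and receives $Y_j$, and the eavesdropper receives $Z$. The noises are independent standard Gaussian vectors, independent over time.

Put $H=[H_1\ H_2]$, and let $\tilde H_1$ be $H_1$ stacked on $G$. We exclude the trivial case $\tilde H_1=0$, in which user 1 cannot transmit. When $G=0$ we drop the second component of $Y_2$ and call (2) the *common-output channel*.

We also consider the scalar $J$-way channel

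$$
Y_1=\dots=Y_J=Z=X_1+\dots+X_J+N,\qquad N\sim\mathcal N(0,1).\tag{3}
$$

For either channel, a code of total length $n$ has the following parts.

- User $j$ holds $\Theta_j$, which consists of a uniform message $M_j$ of rate $R_j$ and private randomness. The $\Theta_j$ are independent.
- The input $X_{j,t}$ is a function of $(\Theta_j,Y_j^{t-1})$, and $\sum_t\mathbb E\|X_{j,t}\|^2\le nP_j$, where $P_j>0$.
- User $j$ estimates all other messages from $(\Theta_j,Y_j^n)$.

**Definition 1.** Rates are achievable under *weak* one-sided secrecy if they are approached by codes with vanishing error probability and $\frac1nI(M_1;Z^n)\to0$. They are achievable under *perfect* one-sided secrecy if the codes also satisfy $I(M_1;Z^n)=0$. The *secrecy capacity* $C_s$ is the largest achievable $R_1$.

**Remark 1.** The length $n$ covers all blocks, so leakage is measured over the whole transmission, as in [12]. Also as in [12], [14], the other messages are unprotected but are not given to the eavesdropper. We let every encoder adapt, as in [14], whereas in [12] only user 1 does.

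For Gaussian inputs to (2) with joint covariance $K$, let $K_{1|2}=\operatorname{Cov}(X_1|X_2)$ and $K_{2|1}=\operatorname{Cov}(X_2|X_1)$. Define

$$
\begin{aligned}
I_1(K)&=I(X_1;Y_2|X_2)=\tfrac12\log\det(I+\tilde H_1K_{1|2}\tilde H_1^{\top}),\\
I_2(K)&=I(X_2;Z|X_1)=\tfrac12\log\det(I+H_2K_{2|1}H_2^{\top}),\\
I_0(K)&=I(X_1,X_2;Z)=\tfrac12\log\det(I+HKH^{\top}),\\
D(K)&=I_1+I_2-I_0=I(X_1;Y_2|X_2)-I(X_1;Z).
\end{aligned}
$$

Let $\mathcal K=\{K\succeq0:\operatorname{tr}K_{11}\le P_1,\ \operatorname{tr}K_{22}\le P_2\}$. The functions $D$ and $I_2$ are upper semicontinuous (Appendix D), so all maxima below are attained.

## III. Main Results

### A. One-sided secrecy with layered feedback coding

We first describe an idealized Gaussian system, in which parts of each user's randomness become known to the other users as time passes.

**Definition 2.** A *layered strategy* of length $L$ consists of independent zero-mean Gaussian vectors $A_{j,k}$, $1\le j\le J$, $1\le k\le L$, possibly empty, and linear rules

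$$
X_{j,k}=f_{j,k}(A_j,Y_j^{k-1},T^{k-1}),\qquad \sum_k\mathbb E\|X_{j,k}\|^2\le LP_j .
$$

Here $A_j=(A_{j,1},\dots,A_{j,L})$ belongs to user $j$, and $T_k=(A_{1,k},\dots,A_{J,k})$ is the $k$-th *layer*. We write $A$ for all these vectors together.

**Lemma 1.** Consider a layered strategy on (2) or (3). Suppose that numbers $r_{j,k}\ge0$ satisfy

$$
\sum_{j\in S}r_{j,k}\le I(A_{S,k};Y_i^k\mid A_i,T^{k-1},A_{S^c,k})\tag{4}
$$

for every $k$, every user $i$ and every set $S$ of users with $i\notin S$. Put $r_j=\sum_kr_{j,k}$ and $\kappa=\sum_jr_j-I(A;Z^L)$. Then the rates $R_1=\max\{\kappa,0\}/L$ and $R_j=r_j/L$, $j\ge2$, are achievable under perfect one-sided secrecy.

*Proof:* See Appendix A.

Decoding the layers one at a time loses nothing. Expanding each term over time and exchanging the two sums gives

$$
\sum_{k}I(T_k;Y_i^k|A_i,T^{k-1})
=\sum_{t}\sum_{k\ge t}I(T_k;Y_{i,t}|A_i,T^{k-1},Y_i^{t-1})
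=\sum_{t}I(A;Y_{i,t}|A_i,T^{t-1},Y_i^{t-1}).\tag{5}
$$

Revealing a layer can weaken a correlation. The next lemma shows that, at an optimal covariance, no correlation ever needs to be strengthened.

**Lemma 2.** Fix $\mu\ge0$, and let $K$ have least trace among the maximizers of $D+\mu I_2$ on $\mathcal K$. For $(X_1,X_2)\sim\mathcal N(0,K)$, let $\sigma_i$ be the canonical correlations between $X_1$ and $X_2$. Let $\tau_i$ be those between $X_1$ and $(X_2,Y_2)$ given $Z$. List both in decreasing order, padded with zeros to length $\operatorname{rank}K_{11}$. Then $\sigma_i\le\tau_i<1$ for every $i$, and $D(K)\ge0$.

*Proof:* See Appendix B.

**Theorem 1.** For $K$ as in Lemma 2, the pair $(D(K),0)$ is achievable on (2) under perfect one-sided secrecy. If $G=0$, so is $(D(K),I_2(K))$.

*Proof:* See Appendix C.

The scheme works as follows.

- A fixed number of initial rounds gives the users Gaussian vectors with covariance $K$.
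- In each later round they transmit these vectors. Given the output, the correlations have risen from $\sigma_i$ to $\tau_i$.
- User 2 decodes the next layer of user 1's codeword. Both users subtract what they now know in common and rescale. The layer is sized so that the covariance returns exactly to $K$.
- At the end of a block, user 1 hashes its codeword index to a key of rate almost $D(K)$. Since it knows the eavesdropper's observation, it can make the key exactly uniform given that observation.
- The key encrypts the next confidential message, and the ciphertext becomes part of the next codeword index.

### B. An outer bound

The next lemma is a vector form of the Gaussian optimality statement in [23]; see also [16]. We prove the version that we need.

**Lemma 3.** Let $Z=HX+N$. For finitely many indices $j$, let $Y^{(j)}=(Z,G_jX+N_j)$, let $X_{S_j}$ be a subvector of $X$, and let $\alpha_j\ge0$. The noises are independent standard Gaussian vectors. Put

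$$
\Phi(X)=\sum_j\alpha_jI(X;Y^{(j)}|X_{S_j})-I(X;Z).
$$

Write $\Phi(X|U)$ when every term is also conditioned on $U$, and $\Phi(K)$ when $X\sim\mathcal N(0,K)$. If $(U,X)$ is independent of the noises and $\mathbb E XX^\top\preceq\bar K$, then

$$
\Phi(X|U)\le\max_{0\preceq K\preceq\bar K}\Phi(K).
$$

*Proof:* See Appendix D.

**Theorem 2.** Every pair achievable on (2) under weak one-sided secrecy satisfies

$$
R_1+\mu R_2\le\max_{K\in\mathcal K}\,[D(K)+\mu I_2(K)]\qquad\text{for all }\mu\ge0.
$$

*Proof:* See Appendix E.

### C. Secrecy capacity

**Theorem 3.** The following hold under both weak and perfect one-sided secrecy.

(a) The secrecy capacity region of the common-output channel is

$$
\overline{\operatorname{Conv}}\ \bigcup_{K\in\mathcal K}\big\{(R_1,R_2):\ 0\le R_1\le D(K),\ \ 0\le R_2\le I_2(K)\big\}.\tag{6}
$$

(b) For every $G$, the secrecy capacity of (2) is $C_s=\max_{K\in\mathcal K}D(K)$.

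*Proof:* Part (b) is the case $\mu=0$ of Theorems 1 and 2.

For (a), both capacity regions are compact. They are convex by time sharing. They are closed under lowering a rate, since message bits can be replaced by private random bits. The set (6) has the same three properties. Such subsets of the nonnegative quadrant are determined by the maxima of $R_1+\mu R_2$ for $\mu\ge0$. By Theorems 1 and 2, these maxima agree for the three sets. ∎

Thus the expression $I(X_1;Y_2|X_2)-I(X_1;Z)$, which underlies the inner bound of [12], gives the capacity once it is evaluated on dependent inputs.

*Joint* secrecy constrains $I(M_1,M_2;Z^n)$. *Individual* secrecy constrains $I(M_1;Z^n)$ and $I(M_2;Z^n)$ separately.

**Corollary 1.** For the common-output channel, the joint secrecy capacity region is $\{R_1,R_2\ge0:R_1+R_2\le C_s\}$, and the individual secrecy capacity region is $[0,C_s]^2$. Both statements hold for weak and for perfect secrecy.

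*Proof:* When $G=0$, the function $D$ is symmetric in the two users, so either user can attain $C_s$.

Time sharing then gives the joint region. Conversely, both users can recover $(M_1,M_2)$, so Fano's inequality and joint secrecy give $n(R_1+R_2)\le I(\Theta_1;\Theta_2|Z^n)+o(n)$. Appendix E bounds this mutual information by $nC_s$.

For individual secrecy, the converse is Theorem 3(b) applied to each user. Achievability is shown at the end of Appendix A. ∎

The method extends to more than two users. Here every other user must decode $M_1$.

**Theorem 4.** For the channel (3) with $J\ge2$ and $P_1=\dots=P_J=P$, under both weak and perfect one-sided secrecy,

$$
C_s=\max_{0\le\beta\le1}\left[\frac{J}{2(J-1)}\log\big(1+P\beta(J-\beta)\big)-\frac12\log(1+JP\beta)\right].\tag{7}
$$

*Proof:* See Appendix F.

The bracket in (7) also appears in [23]. Its zero in $[1,J]$ determines the feedback sum capacity of the symmetric Gaussian multiple access channel. Theorem 4 identifies its maximum as the secrecy capacity.

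## IV. Numerical Examples

We take $Y_1=Y_2=Z=X_1+X_2+N$ with unit noise variance.

### A. The scalar region

**Corollary 2.** The one-sided secrecy capacity region is given by (1). If $P_1=P_2=P$, the secrecy capacity is attained at

$$
\rho^*=\frac{1+2P-\sqrt{1+P+P^2}}{3P}.
$$

*Proof:* Let the inputs have variances $p_1,p_2$ and covariance $-c$, and put $s=p_1+p_2-2c$. Then

$$
2D=\log(1+p_1-c^2/p_2)+\log(1+p_2-c^2/p_1)-\log(1+s),\tag{8}
$$

where $c^2/p_j$ is read as $0$ if $p_j=0$. Replacing a negative $c$ by $-c$ raises $D$ and preserves $I_2$.

We have $p_1-c^2/p_2=\operatorname{Var}(X_1+X_2|X_2)\le s$. Differentiating (8) therefore shows that $D$ is nondecreasing in $p_1$ for fixed $c$, and strictly increasing if $c\ne0$. The same holds for $p_2$, and $I_2$ is nondecreasing in both. So full powers and $c=\rho\sqrt{P_1P_2}\ge0$ suffice.

For equal powers, the stationarity condition is $3P\rho^2-(2+4P)\rho+1+P=0$. Its only root in $[0,1]$ is $\rho^*$. ∎

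### B. The effect of feedback

Let $C_s^{\rm unc}$ be the weak secrecy capacity of codes in which $X_{1,t}$ and $X_{2,t}$ are uncorrelated for every $t$. This class contains all non-adaptive codes and the key-exchange scheme of [12].

**Corollary 3.** For all $P_1,P_2>0$, we have $C_s>C_s^{\rm unc}$. If $P_1=P_2=P$, then

$$
\liminf_{P\to0}\frac{C_s}{C_s^{\rm unc}}\ge\frac{3+2\sqrt2}{4}>1.45,
\qquad
\lim_{P\to\infty}\big(C_s-C_s^{\rm unc}\big)=\frac12\log\frac{32}{27}.
$$

*Proof:* Subtracting the input means shifts the output by a known sequence and does not increase the powers. For uncorrelated inputs, Appendix E and Lemma 3 then give

$$
C_s^{\rm unc}\le\max\{D(K):0\preceq K\preceq\operatorname{diag}(P_1,P_2)\}.\tag{9}
$$

The maximum of $D$ on $\mathcal K$ is positive, so every maximizer has $p_1,p_2>0$. The derivative of (8) in $c$ is positive at $c=0$. By the preceding proof, every maximizer therefore has $c>0$ and full powers. No such matrix is feasible in (9), which proves the strict inequality.

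Now let the powers be equal. Corollary 2 gives $C_s=P/4+o(P)$ as $P\to0$, and $C_s=\frac12\log(16P/27)+o(1)$ as $P\to\infty$. In (9) we need only consider $D>0$, so that $K$ is nonsingular. Feasibility gives $\operatorname{Var}(X_1-X_2)=p_1+p_2+2c\le2P$.

At low power, (8) yields

$$
D\le c-\frac{c^2}{2}\Big(\frac1{p_1}+\frac1{p_2}\Big)+O(P^2)
\le c-\frac{c^2}{P-c}+O(P^2)\le(3-2\sqrt2)P+O(P^2).
$$

At high power, use $\det K/p_j\le s$ and $\det K\le p_1p_2$ to get

$$
e^{2D}\le\frac{1+2s+\det K}{1+s}\le2+\frac{\det K}{s}
=2+\operatorname{Var}\Big(\frac{X_1-X_2}{2}\,\Big|\,X_1+X_2\Big)\le2+\frac P2 .
$$

Cooperative jamming [8] gives $C_s^{\rm unc}\ge\frac12\log\frac{(1+P)^2}{1+2P}$. Hence $C_s^{\rm unc}=\frac12\log(P/2)+o(1)$. ∎

The table lists rates in bits per channel use.

| $P$ | $\rho^*$ | Jamming at constant power ($\rho=0$) | $C_s$ |
|---|---|---|---|
| 1 | 0.423 | 0.208 | 0.311 |
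| 2 | 0.392 | 0.424 | 0.540 |
| 10 | 0.349 | 1.263 | 1.385 |
| 100 | 0.335 | 2.833 | 2.955 |

## Appendix A: Proof of Lemma 1

Fix a small $\delta>0$. A block has $L$ rounds of $m$ channel uses each. Limits are taken as $m\to\infty$.

### A. Codebook generation

Let $W_{j,k}$ be independent uniform strings of $\lfloor m(1-\delta)r_{j,k}/\log2\rfloor$ bits. Write $W_j=(W_{j,k})_k$ and $W=(W_j)_j$. For each value of $W_{j,k}$, independently draw a codeword made of $m$ independent copies of $A_{j,k}$.

### B. Encoding, decoding and reliability

In the *ideal system*, the users run the strategy in $m$ parallel positions on the selected codewords. After round $k$, a genie tells them the codewords of layer $k$. Averaged over the codebooks, the $m$ positions are independent copies of the strategy. All unselected codewords are independent of them.

After round $k$, and before the genie speaks, user $i$ decodes $(W_{j,k})_{j\ne i}$. This is a memoryless multiple access problem with independent inputs $(A_{j,k})_{j\neq i}$ and output $(Y_i^k,A_i,T^{k-1})$. By (4), every nonempty set of nontrivial codebooks satisfies its rate constraint strictly. The random coding bound for the multiple access channel [24, Ch. 4] shows that each of these finitely many decisions has vanishing error probability. By the law of large numbers, user $j$ spends energy at most $mL(P_j+\delta)$ with probability tending to one.

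In the *actual system*, each user substitutes its own decisions for the genie. A user falls silent for the rest of the block if its next input would exceed this energy. When the two systems have the same noises, they coincide unless the ideal one has a decoding error or an energy excess. So they coincide with probability $1-o(1)$.

If $\kappa\le0$, user 1 takes $W_1$ to be private randomness and no key is needed. Assume from now on that $\kappa>0$.

### C. Key extraction

We first work in the ideal system. Let $\mathbf Z$ be the eavesdropper's observation in one block. Let $p(\mathbf z|\mathbf a)$ and $p(\mathbf z)$ be the $m$-fold products of the strategy's conditional and marginal densities of $Z^L$. For a fixed codebook with output density $q$,

$$
P(w|\mathbf z)=\frac{p(\mathbf z|\mathbf a(w))}{|\mathcal W|\,q(\mathbf z)},
$$

where $\mathcal W$ is the range of $W$. Averaged over codebooks, each of the following events has probability $1-o(1)$.

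1. $p(\mathbf Z|\mathbf a(W))\le p(\mathbf Z)\,e^{m(I(A;Z^L)+\delta)}$. This is the law of large numbers.
2. $p(\mathbf Z)\le q(\mathbf Z)\,e^{m\delta}$. This is Markov's inequality.
3. $P(W|W_1,\mathbf Z)\ge\frac12$. Since $Y_1=Z$, user 1's successive decoder recovers $W$ from $(W_1,\mathbf Z)$ with vanishing error probability. The event fails with probability at most twice the optimal error probability.

Put $r=\sum_jr_j$. On the intersection of these events,

$$
P(W_1|\mathbf Z)\le2P(W|\mathbf Z)\le\exp\big\{-m\big(\kappa-(r+2)\delta\big)+O(1)\big\}.
$$

Fix codebooks for which all the exceptional probabilities so far vanish.

We use the leftover hash lemma in the following form [25]. If $\Pr\{P(W_1|\mathbf Z)>\lambda\}\le\epsilon$, there is a map $\varphi$ into $\{0,1\}^\ell$ such that $(\varphi(W_1),\mathbf Z)$ is within total variation distance $2\epsilon+\sqrt{2^\ell\lambda}$ of a uniform string paired with an independent $\mathbf Z$. With

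$$
\ell=\big\lfloor m\big(\kappa-(r+3)\delta\big)/\log2\big\rfloor,
$$

this distance vanishes. By the coupling, it also vanishes in the actual system. In particular, $W_1$ has at least $\ell$ bits for large $m$.

For each $\mathbf z$, take a maximal coupling between the uniform law and the actual conditional law of $\varphi(W_1)$ given $\mathbf Z=\mathbf z$. User 1 knows $\mathbf Z$ and $\varphi(W_1)$, and draws a key $\Xi$ from this coupling with private randomness. Then $\Xi$ is exactly uniform and independent of $\mathbf Z$, and $\Pr\{\Xi\ne\varphi(W_1)\}\to0$.

### D. Information leakage over multiple blocks

Use the actual system in $b$ consecutive blocks. For $j\ge2$, the index $W_j(t)$ is user $j$'s message in block $t$. The index $W_1(1)$ is random. For $t\ge2$, the first $\ell$ bits of $W_1(t)$ are $M_1(t)\oplus\Xi(t-1)$, and the rest are fresh random bits. The receivers decrypt by applying $\varphi$ to their estimate of $W_1(t-1)$. For fixed $b$, the error probability vanishes.

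Condition on any values of $M_1(2),\dots,M_1(b)$. We claim that $W(t)$ is uniform and independent of $\mathbf Z(1),\dots,\mathbf Z(t-1)$. This is clear for $t=1$.

Suppose it holds for $t$. Block $t$ uses only $W(t)$, fresh noise and fresh private randomness. Hence $(\mathbf Z(t),\Xi(t))$ has the one-block law and is independent of the earlier outputs. So $\Xi(t)$ is uniform and independent of $\mathbf Z(1),\dots,\mathbf Z(t)$, and therefore so is $W(t+1)$.

The output blocks are thus independent and identically distributed, with a law that does not depend on the confidential messages. The total leakage is exactly zero.

### E. Rate analysis

Appending a fraction $O(\delta)$ of idle channel uses restores the power constraints. Letting $m\to\infty$, then $b\to\infty$ and $\delta\to0$, proves the lemma. ∎

For Corollary 1, note that when $Y_2=Z$, part C also gives user 2 a key of the same length from the same codebooks. Let both users encrypt as in part D. Condition on either user's messages. The other user's messages are uniform, so its indices are still fresh and uniform in each block, and the same induction applies. Each user therefore attains the rate $\kappa/L$ with zero individual leakage. With the strategy of Appendix C for $\mu=0$, this rate approaches $C_s$.

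## Appendix B: Proof of Lemma 2

Write $X_1=F_1\xi$ and $X_2=F_2\eta$, where $F_1,F_2$ are injective and $\xi,\eta$ are standard Gaussian vectors of dimensions $d_1,d_2$. Choose the coordinates so that $C=\mathbb E\,\xi\eta^\top$ is rectangular diagonal with entries $\sigma_i$. Set $\sigma_i=0$ for $i>\min(d_1,d_2)$.

If $\sigma_1=1$, the first coordinates of $\xi$ and $\eta$ are equal and independent of all the others. Deleting them preserves $I_1$ and $I_2$, does not increase $I_0$, and lowers the trace. This contradicts the choice of $K$. Hence

$$
E_1=I-CC^\top\succ0,\qquad E_2=I-C^\top C\succ0,
$$

and every small perturbation of $C$, with $F_1,F_2$ fixed, is feasible.

In this appendix, absorb $F_1,F_2$ into the channel matrices. Define

$$
B_1=\tilde H_1^\top(I+\tilde H_1E_1\tilde H_1^\top)^{-1}\tilde H_1,\qquad
B_2=H_2^\top(I+H_2E_2H_2^\top)^{-1}H_2,\qquad
\Gamma_{ij}=H_i^\top\operatorname{Cov}(Z)^{-1}H_j .
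$$

Conditioning reduces covariance, so $\operatorname{Cov}(Z)\succeq I+H_jE_jH_j^\top$ for $j=1,2$. Also $\operatorname{Cov}(\xi|\eta,Y_2)=E_1-E_1B_1E_1\preceq\operatorname{Cov}(\xi|\eta,Z)$. Together these give

$$
B_1\succeq H_1^\top(I+H_1E_1H_1^\top)^{-1}H_1\succeq\Gamma_{11},\qquad B_2\succeq\Gamma_{22}.\tag{10}
$$

Put $\alpha=1+\mu$, so that the objective is $I_1+\alpha I_2-I_0$. The gradients of $I_1,I_2,I_0$ with respect to $C$ are $-B_1C$, $-CB_2$ and $\Gamma_{12}$. Stationarity gives

$$
\Gamma_{12}=-B_1C-\alpha CB_2 .
$$

With $\Pi=CC^\top$, it follows that

$$
\begin{aligned}
\Sigma:=\operatorname{Cov}(\xi|Z)&=I-\Gamma_{11}-\Gamma_{12}C^\top-C\Gamma_{21}-C\Gamma_{22}C^\top\\
&=I-\Gamma_{11}+B_1\Pi+\Pi B_1+C(2\alpha B_2-\Gamma_{22})C^\top,\\
\operatorname{Cov}(\xi|\eta,Y_2)&=I-\Pi-B_1+B_1\Pi+\Pi B_1-\Pi B_1\Pi .
\end{aligned}
$$

The term $B_1\Pi+\Pi B_1$, which need not be semidefinite, cancels in the difference. This happens because one-sided secrecy gives $I_1$ and $I_0$ the same weight for every $\mu$. By (10),

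$$
\Delta:=\Sigma-\operatorname{Cov}(\xi|\eta,Y_2)
=\Pi+(B_1-\Gamma_{11})+\Pi B_1\Pi+C(2\alpha B_2-\Gamma_{22})C^\top\succeq\Pi .
$$

The numbers $\tau_i^2$ are the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. Since $0\prec\Sigma\preceq I$,

$$
\frac{x^\top\Delta x}{x^\top\Sigma x}\ge\frac{x^\top\Pi x}{x^\top x}\qquad(x\ne0).
$$

The Courant–Fischer theorem gives $\tau_i\ge\sigma_i$. We have $\tau_i<1$ because $\operatorname{Cov}(\xi|\eta,Y_2)=(E_1^{-1}+\tilde H_1^\top\tilde H_1)^{-1}\succ0$.

Finally, expanding $I(\xi;\eta,Y_2)$ in two ways gives

$$
D(K)=I(\xi;\eta,Y_2|Z)-I(\xi;\eta)=\frac12\sum_i\log\frac{1-\sigma_i^2}{1-\tau_i^2}\ge0.\qquad∎
$$

## Appendix C: Proof of Theorem 1

Keep $\xi,\eta,C,F_1,F_2$ from Appendix B. All variables below are jointly Gaussian, so uncorrelated families are independent.

### A. One round

The users send $F_1\xi$ and $F_2\eta$. They also hold fresh private standard Gaussian vectors $\omega$ and $\omega'$, of dimensions $d_1$ and $d_2$. We construct a new pair $(\xi^+,\eta^+)$ with the law of $(\xi,\eta)$.

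Choose an orthogonal matrix $O$ such that, for

$$
\tilde\xi=O\Sigma^{-1/2}\big(\xi-\mathbb E[\xi|Z]\big),
$$

the vector $\mathbb E[\tilde\xi|\eta,Y_2]$ has covariance $\operatorname{diag}(\tau_i^2)$. The vector $\tilde\xi$ is standard and independent of $Z$. For each $i$ with $\sigma_i>0$, put $\tilde\eta_i=\mathbb E[\tilde\xi_i|\eta,Y_2]/\tau_i$. Then

$$
\tilde\eta_i=\tau_i\tilde\xi_i+\sqrt{1-\tau_i^2}\,\nu_i,
$$

where the $\nu_i$ are independent standard variables, independent of $(\xi,Z)$.

Set $\theta_i=0$ if $\sigma_i=0$, and otherwise

$$
\theta_i=\frac{\sigma_i^2(1-\tau_i^2)}{\tau_i^2(1-\sigma_i^2)}.
$$

By Lemma 2, $\theta_i\in[0,1]$. User 1 computes

$$
\xi_i^+=\sqrt{\theta_i}\,\tilde\xi_i+\sqrt{1-\theta_i}\,\omega_i,\qquad
V_i=\sqrt{1-\theta_i}\,\tilde\xi_i-\sqrt{\theta_i}\,\omega_i .
$$

This is a rotation, so $\xi^+$ and $V$ are independent standard vectors.

Suppose that $V$ is revealed to user 2. For $i\le d_2$, user 2 puts $\eta_i^+=\omega_i'$ if $\sigma_i=0$, and otherwise

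$$
\eta_i^+=\sqrt{\frac{1-\sigma_i^2}{1-\tau_i^2}}\Big(\tilde\eta_i-\tau_i\sqrt{1-\theta_i}\,V_i\Big)
=\sigma_i\xi_i^++\sqrt{1-\sigma_i^2}\,\nu_i .\tag{11}
$$

Thus $(\xi^+,\eta^+)$ has the law of $(\xi,\eta)$ and is independent of $(Z,V)$. Moreover:

- (a) $\eta^+-C^\top\xi^+$ is independent of $(\xi,\omega,Z)$.
- (b) $\xi^+-C\eta^+$ is independent of $(\eta,\omega',Y_2,V)$.

Statement (a) follows from (11). In (b), independence of $V$ is already known. If $\sigma_i=0$, the $i$-th coordinate is $\omega_i$, which is independent of $(\eta,\omega',Y_2)$. Otherwise it is a combination of the three independent variables $\tilde\eta_i$, $\tilde\xi_i-\tau_i\tilde\eta_i$ and $\omega_i$. It is uncorrelated with $\eta_i^+$ and $V_i$, and hence with $\tilde\eta_i$ by (11). So it involves only the last two variables, both of which are independent of $(\eta,\omega',Y_2)$.

### B. Repeating the round

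Start from a pair $(\xi(1),\eta(1))$ with the law of $(\xi,\eta)$, and apply part A for $L$ rounds. Put

$$
A_1=(\xi(1),\omega(1),\dots,\omega(L)),\qquad A_2^\circ=(\eta(1),\omega'(1),\dots,\omega'(L)).
$$

Before round $k$, the users know

$$
\mathcal U_k=(A_1,Z^{k-1}),\qquad \mathcal V_k=(A_2^\circ,Y_2^{k-1},V^{k-1}),
$$

which determine $\xi(k)$ and $\eta(k)$ respectively.

We claim that $e(k)=\xi(k)-C\eta(k)$ is independent of $\mathcal V_k$. This holds for $k=1$. The vector $e(k+1)$ is linear in two independent groups: $(\eta(k),\omega'(k))$ and $(e(k),\omega(k),N_k,N_k')$. By (b) it depends only on the second group, which is independent of $\mathcal V_k$ by induction. By (b) again, it is independent of $(Y_{2,k},V(k))$. This proves the claim.

The same argument with (a) shows that $\eta(k)-C^\top\xi(k)$ is independent of $\mathcal U_k$. Consequently, for every $k$,

$$
h(Y_{2,k}|\mathcal V_k)=I_1+h(N,N'),\qquad
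h(Z_k|\mathcal U_k)=I_2+h(N),\qquad
h(Z_k)=I_0+h(N),\tag{12}
$$

where $N'$ is omitted if $G=0$.

### C. Initialization

The users start with independent randomness, so the first pair has to be created. In $d_1$ preliminary rounds, user 2 is silent and user 1 sends the coordinates of $\xi(1)$ along a direction $u$ with $\tilde H_1u\ne0$. Let $Y_0$ and $Z_0$ be what user 2 and the eavesdropper observe in these rounds.

With enough finite energy, user 2 can compute $\xi(1)+\epsilon\zeta$ from $Y_0$, where $\zeta$ is standard noise and $\epsilon$ is so small that $E_2-\epsilon^2C^\top C\succ0$. It draws a private vector $\chi$ with this covariance and sets

$$
\eta(1)=C^\top(\xi(1)+\epsilon\zeta)+\chi .
$$

The pair now has the required law. User 2's private vector is $A_2=(\chi,\omega'(1),\dots,\omega'(L))$. The pairs $(A_2,Y_0)$ and $(A_2^\circ,Y_0)$ determine each other.

Since $\chi$ is nonsingular, $\gamma=I(Y_0;\xi(1),\eta(1))$ is finite, and it does not depend on $L$. The variables of part B depend on $Y_0$ only through the first pair. The chain rule therefore gives

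$$
\sum_kI(Y_0;Y_{2,k}|\mathcal V_k)\le\gamma,\qquad
\sum_kI(Z_0;Z_k|\mathcal U_k)\le\gamma,\qquad
I(Z_0;A_1|Z^L)\le\gamma.\tag{13}
$$

A fixed number of idle rounds at the end compensates for the initial energy. The total length is $L+O(1)$.

### D. The layers and their rates

By induction, $V(k)$ is the sum of a linear function $\Lambda_kA_1$ and a linear function of $Z^k$. Apply Gram–Schmidt to the rows of $\Lambda_1,\dots,\Lambda_{L-1}$ in this order, and complete the result to an orthonormal basis. This splits $A_1$ into independent standard vectors $A_{1,1},\dots,A_{1,L}$. For $k<L$, the tuples $(Z^k,V^k)$ and $(Z^k,A_{1,1},\dots,A_{1,k})$ determine each other linearly.

Place all of $A_2$ in layer $L$, and give the preliminary and idle rounds empty layers. The result is a layered strategy.

Write $Z^*=(Z_0,Z^L)$, and choose each $r_{j,k}$ to meet (4) with equality. By (5), (12) and (13),

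$$
r_1\ge LI_1-\gamma,\qquad r_2=I(A_2;Z^*|A_1),\qquad I(A_1;Z^*)\le L(I_0-I_2)+\gamma .
$$

Hence

$$
\kappa=r_1+r_2-I(A_1,A_2;Z^*)=r_1-I(A_1;Z^*)\ge LD(K)-2\gamma .
$$

If $G=0$, both inputs are functions of $(A_1,A_2)$ and the past common outputs. In that case

$$
r_2\ge\sum_k\big[h(Z_k|\mathcal U_k,Z_0)-h(N)\big]\ge LI_2-\gamma .
$$

Apply Lemma 1 and let $L\to\infty$. ∎

## Appendix D: Proof of Lemma 3

For $\Lambda\succ0$, let $\Psi(X)=\Phi(X)-\mathbb E X^\top\Lambda X$. Let $v(\Lambda)\ge0$ be the supremum of $\Psi$ over laws with finite second moment.

**Existence of a maximizer.** By the Gaussian entropy bound, $\Phi(X)$ is bounded above by a function of logarithmic growth in $\mathbb E\|X\|^2$. So $v(\Lambda)$ is finite, and maximizing sequences have bounded second moments and are tight.

Consider a weakly convergent sequence with bounded second moments. Mutual information and $\mathbb E X^\top\Lambda X$ are lower semicontinuous along it. The entropy $h(Y^{(j)})$ is upper semicontinuous. Indeed, up to a constant it equals $\mathbb E\|Y^{(j)}\|$ minus the relative entropy with respect to the density proportional to $e^{-\|y\|}$, and first moments converge. Since

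$$
I(X;Y^{(j)}|X_{S_j})=h(Y^{(j)})-h(N,N_j)-I(X_{S_j};Y^{(j)}),
$$

this term is upper semicontinuous, and so are $\Phi$ and $\Psi$. Thus a maximizer exists. Every maximizer has mean zero, because $\Phi$ is translation invariant.

**Doubling.** Send two independent maximizers $X,X'$, possibly with different laws, through independent copies of the channel. Put $X_\pm=(X\pm X')/\sqrt2$, and rotate the outputs in the same way. The rotated noises are again independent and standard. We have

$$
I(X_+,X_-;Z_+,Z_-)=I(X_+;Z_+)+I(X_-;Z_-|Z_+).
$$

For $Y=Y^{(j)}$ and $S=S_j$, the vector $Z_+$ is part of $Y_+$, so

$$
h(Y_+,Y_-|X_{S,+},X_{S,-})\le h(Y_+|X_{S,+})+h(Y_-|X_{S,-},Z_+).
$$

It follows that

$$
2v(\Lambda)\le\Psi(X_+)+\Psi(X_-|Z_+)\le\Psi(X_+)+v(\Lambda).
$$

So $X_+$ is a maximizer. By iteration, the normalized sum of $2^k$ independent copies of a maximizer is a maximizer. The central limit theorem and upper semicontinuity then yield a Gaussian maximizer.

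Let $\mathcal S(\Lambda)$ be the set of covariances of Gaussian maximizers. It is nonempty and compact. By doubling it contains the midpoint of any two of its elements, so it is convex.

**Choice of $\Lambda$.** Assume first that $\bar K\succ0$, and fix $\epsilon>0$. The convex function

$$
v(\Lambda)+\operatorname{tr}(\Lambda\bar K)-\epsilon\log\det\Lambda
$$

tends to infinity at the boundary of the positive definite cone and at infinity. So it has a minimizer $\Lambda$.

Near this minimizer, $v$ is the maximum of the affine functions $\Phi(K)-\operatorname{tr}(\Lambda K)$ over a fixed compact set of $K$, and these are upper semicontinuous in $K$. The subdifferential of such a maximum is the convex hull of the gradients of the active functions [26, Thm. D.4.4.2]. Here it equals $-\mathcal S(\Lambda)$.

Optimality therefore gives $K^*=\bar K-\epsilon\Lambda^{-1}\in\mathcal S(\Lambda)$. In particular $0\preceq K^*\preceq\bar K$, and

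$$
\Phi(X|U)\le v(\Lambda)+\operatorname{tr}(\Lambda\bar K)=\Phi(K^*)+\epsilon\dim X .
$$

Let $\epsilon\to0$. For singular $\bar K$, apply the result to $\bar K+\delta I$, let $\delta\to0$, and use upper semicontinuity. ∎

## Appendix E: Proof of Theorem 2

Recall that $Z^n$ is part of $Y_2^n$ and that $\Theta_1,\Theta_2$ are independent. Fano's inequality and weak secrecy give

$$
\begin{aligned}
nR_1-o(n)&\le I(M_1;\Theta_2,Y_2^n)-I(M_1;Z^n)\\
&=I(M_1;\Theta_2,Y_2^n|Z^n)\\
&\le I(\Theta_1;\Theta_2,Y_2^n|Z^n)\\
&=I(\Theta_1;Y_2^n|\Theta_2)-I(\Theta_1;Z^n).
\end{aligned}
$$

The pair $(\Theta_2,Y_2^{t-1})$ determines $(X_{2,t},Z^{t-1})$, and $(\Theta_1,Z^{t-1})$ determines $X_{1,t}$. The noise at time $t$ is independent of all earlier variables. Hence

$$
\begin{aligned}
I(\Theta_1;Y_2^n|\Theta_2)&\le\sum_tI(X_{1,t};Y_{2,t}|X_{2,t},Z^{t-1}),\\
I(\Theta_1;Z^n)&\ge\sum_tI(X_{1,t};Z_t|Z^{t-1}),\\
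nR_2-o(n)\le I(M_2;Z^n|\Theta_1)&\le\sum_tI(X_{2,t};Z_t|X_{1,t},Z^{t-1}).
\end{aligned}
$$

Let $Q$ be an independent uniform time index, $U=(Q,Z^{Q-1})$ and $X=(X_{1,Q},X_{2,Q})$. Then

$$
R_1+\mu R_2-o(1)\le I(X;Y_2|X_2,U)+(1+\mu)I(X;Z|X_1,U)-I(X;Z|U).
$$

By Lemma 3, the right side is at most the maximum of $D(K)+\mu I_2(K)$ over $0\preceq K\preceq\mathbb E XX^\top$. Every such $K$ lies in $\mathcal K$. ∎

## Appendix F: Proof of Theorem 4

Let $g(\beta)$ denote the bracket in (7).

### A. Converse

Each user $j\ge2$ decodes $M_1$, so $I(\Theta_j;\Theta_1,\dots,\Theta_{j-1}|Z^n)\ge nR_1-o(n)$. Sum over $j$ and use the independence of the $\Theta_j$. With $\Theta=(\Theta_1,\dots,\Theta_J)$,

$$
(J-1)nR_1-o(n)\le I(\Theta;Z^n)-\sum_{j=1}^JI(\Theta_j;Z^n)
=\sum_{j=1}^JI(\Theta;Z^n|\Theta_j)-(J-1)I(\Theta;Z^n).
$$

Define $U$ and the input vector $X$ as in Appendix E. Then $I(\Theta;Z^n|\Theta_j)\le nI(X;Z|X_j,U)$ and $I(\Theta;Z^n)=nI(X;Z|U)$. By Lemma 3, $R_1$ is at most the maximum of

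$$
\frac1{J-1}\sum_jI(X;Z|X_j)-I(X;Z)\tag{14}
$$

over Gaussian inputs with variances at most $P$.

For such inputs, let $X_\Sigma=\sum_jX_j$ have variance $JP\beta$, where $0\le\beta\le J$. Put $c_j=\operatorname{Cov}(X_\Sigma,X_j)$. Then $\sum_jc_j=JP\beta$ and $\operatorname{Var}(X_\Sigma|X_j)\le JP\beta-c_j^2/P$. By the Cauchy–Schwarz inequality, the average of these conditional variances is at most $P\beta(J-\beta)$. Concavity of the logarithm shows that (14) is at most $g(\beta)$.

The derivative $g'(\beta)$ has the sign of

$$
(J-2\beta)(1+JP\beta)-(J-1)\big(1+P\beta(J-\beta)\big)=1-2\beta+P\beta\big(J-(J+1)\beta\big).
$$

This is positive at $\beta=0$ and negative on $[1,J]$. So $g$ is maximized at some $\beta\in(0,1)$.

### B. Achievability

Fix this $\beta$. Let $K$ have diagonal entries $P$ and off-diagonal entries $-P(1-\beta)/(J-1)$. For this covariance, (14) equals $g(\beta)$. Its inverse has the form $aI+c\mathbf1\mathbf1^\top$ with $a,c>0$.

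Put $\theta=c/(c+1)$ and $s_k=c\theta^{-k}$, so that $s_{k+1}=s_k+\theta^{-k}$. Let layer 1 be empty. For $2\le k\le L$, choose independent Gaussian scalars $A_{j,k}$ so that

$$
\bar A_{j,k}=\sum_{l\ge k}A_{j,l}
$$

has variance $\theta^k/a$. This is possible because these variances decrease with $k$. User $j$ sends

$$
X_{j,1}=\sqrt{s_2}\,\bar A_{j,2},\qquad
X_{j,k}=\theta^{-k/2}\big(\bar A_{j,k}-\mathbb E[\bar A_{j,k}|Z^{k-1},T^{k-1}]\big)\quad(k\ge2).
$$

Given $T^{k-1}$, the outputs $Z^{k-1}$ are equivalent to observations of $\sum_j\bar A_{j,k}$ in independent unit noises, with squared gains summing to $s_k$. The conditional inverse covariance of $(\bar A_{j,k})_j$ is therefore

$$
a\theta^{-k}I+s_k\mathbf1\mathbf1^\top=\theta^{-k}K^{-1}.
$$

So the inputs have covariance $K$ in every round $k\ge2$. Under the same conditioning, the other users' inputs depend on $A_i$ only through $\bar A_{i,k}$. Hence, for $k\ge2$,

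$$
I(A;Z_k|A_i,Z^{k-1},T^{k-1})=\tfrac12\log\big(1+P\beta(J-\beta)\big).
$$

Bounding $h(Z^L)$ by $\sum_kh(Z_k)$ also gives $I(A;Z^L)\le\frac L2\log(1+JP\beta)+O(1)$.

Give every user the layer rate $r_{j,k}=I(T_k;Z^k|A_i,T^{k-1})/(J-1)$, which by symmetry does not depend on $i$. The right side of (4) is submodular in $S$, as for every multiple access channel with independent inputs. By symmetry it depends only on $|S|$. It is therefore a concave function of $|S|$ that vanishes at $0$. Since (4) holds with equality at $|S|=J-1$, it holds for every $S$.

By (5), $\kappa\ge Lg(\beta)-O(1)$. A fixed number of idle rounds compensates for the energy of round 1. Apply Lemma 1 and let $L\to\infty$. ∎
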